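# On the Rigidity of Convergent Adaptive Methods in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many continual learning methods reweight the gradients of the replay memory and of the current task according to the mini-batches just drawn. We ask which of these rules can converge on all smooth nonconvex problems. We allow any number of tasks, and any update of at most linear growth that is computed from per-example gradients with exponentially fading memory. The rule may be randomized and discontinuous. We prove that one of two things happens. Either the mean update is a preconditioned gradient of one fixed weighted sum of the task losses, or there is a smooth problem with nonnegative losses on which the loss of every example tends to infinity, with high probability, under every nonsummable learning-rate schedule. For two adaptive step sizes, the only rules that avoid divergence are experience replay with constant weights and rules that discard a task. For step sizes built from norms and inner products, this remains true when the rule is tuned to known smoothness and gradient bounds. For scale-invariant rules with batch size $b$, divergence occurs with gradient norms of order $\sigma/\sqrt b$, and this order is sharp.

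## 1 Introduction

A continual learner must fit a new task while preserving what it has already learned. Memory-based methods store old examples. At each step they combine a mini-batch gradient $u_t$ of the memory loss $f$ with a mini-batch gradient $v_t$ of the current loss $g$:

$$x^{t+1}=x^t-\eta_t\big(\alpha(u_t,v_t)\,u_t+\beta(u_t,v_t)\,v_t\big).\tag{1}$$

Experience replay keeps $\alpha$ and $\beta$ constant [Chaudhry et al., 2019b]. A-GEM raises $\alpha$ when the two gradients interfere [Chaudhry et al., 2019a]. Han et al. [2023] made (1) the basis of a nonconvex convergence analysis and proposed NCCL, which adapts both step sizes to interference and transfer.

Their $O(1/\sqrt T)$ rate is derived for a constant replay step size, under the approximation that $\langle u_t,v_t\rangle$ averages to zero. The underlying question is therefore left open: can the step sizes respond to the sampled gradients without losing the convergence guarantee of SGD?

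We show that they essentially cannot. The obstruction also applies to rules that use momentum, inspect individual examples, or compute their weights from an independent mini-batch. Our contributions are as follows.

- We prove a rigidity theorem for general update rules on $K$ tasks. Unless the mean update is a preconditioned gradient of a fixed sum $\sum_k c_kf_k$, the rule drives all losses to infinity on some smooth problem (Theorem 4.6).
- We classify the rules that depend only on the current mini-batch gradients (Corollaries 4.7 and 5.1). In (1), a rule that trains both tasks avoids divergence exactly when it is experience replay.
- We examine two natural remedies. Tuning the rule to known problem constants does not change the classification for sign-symmetric step sizes (Theorem 5.2). Enlarging the batch of a scale-invariant rule leaves a gradient floor of order $\sigma/\sqrt b$ (Theorem 5.3).

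The proof has two parts. First, rare examples can move the mean gradients while leaving most mini-batches unchanged. This forces a safe rule to respond linearly to the means. Second, suppose the task weights in this response depend on the noise distribution. We build a periodic landscape on which the learner trades one loss for another at one exchange rate and trades back at a different one. All losses then rise in every period.

## 2 Related Work

**Memory-based methods and gradient surgery.** GEM [Lopez-Paz and Ranzato, 2017], A-GEM and NCCL have close relatives in multi-task learning, including MGDA [Désidéri, 2012], PCGrad [Yu et al., 2020] and CAGrad [Liu et al., 2021]. With exact gradients, many nonlinear aggregation rules converge [Quinton and Rey, 2024; Hu et al., 2026]. Empirically, fixed weights are often as good or better [Chaudhry et al., 2019b; Kurin et al., 2022; Xin et al., 2022].

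**Adaptive weights under gradient noise.** The closest results concern particular algorithms. Liu and Vicente [2021] observed that stochastic MGDA is biased. Zhou et al. [2022] and Fernando et al. [2023] gave examples on which stochastic MGDA, PCGrad and CAGrad fail. These papers and Chen et al. [2023] recover convergence by letting the batch size or the averaging time grow with the horizon. Letcher [2021] proved an impossibility result for deterministic differentiable games. We know of no earlier classification of the rules that survive sampling noise.

**Sources of the technique.** Reddi et al. [2018] used rare large gradients against Adam, and Zhang et al. [2022] stressed that such examples are chosen after the hyperparameters. Theorem 5.2 addresses that issue. Our linear response is a form of the influence function [Hampel, 1974], and Lemma A.1 is in the spirit of the description of unbiased estimators of zero by Hoeffding [1977]. The layered landscapes are laminates in the sense of the calculus of variations [Müller, 1999]. Their effect resembles Parrondo's paradox [Harmer and Abbott, 1999].

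## 3 Preliminaries

Fix a dimension $d\ge2$, a number of tasks $K\ge2$ and a batch size $b\ge1$. A *problem* consists of losses $f_{k,i}:\mathbb R^d\to[0,\infty)$, for $k\in[K]$ and $i\in[n]$, whose gradients are bounded and $L$-Lipschitz. We write

$$f_k=\frac1n\sum_if_{k,i},\qquad \sigma^2=\sup_{k,x}\frac1n\sum_i\|\nabla f_{k,i}(x)-\nabla f_k(x)\|^2.$$

In (1), $K=2$, $f_1=f$ and $f_2=g$. The memory may contain all previous data, so our results do not rely on overfitting to it.

Let $\Delta_K$ be the probability simplex. We measure stationarity by

$$\omega(x)=\min_{\lambda\in\Delta_K}\Big\|\sum_k\lambda_k\nabla f_k(x)\Big\|.$$

A lower bound on $\omega$ applies at once to the gradient norm of each task and of every weighted average of tasks.

At step $t$ the learner draws $b$ examples from each task, independently and uniformly. Let $G_t$ be the $K\times b$ array of their gradients at $x^t$, and let $\|G_t\|$ be the sum of their norms. Put $G_t=0$ for $t<0$ and $H_t=(G_t,\xi_t)$, where the $\xi_t$ are i.i.d. random seeds. A *rule* is a measurable map $\Phi$, used as

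$$x^{t+1}=x^t-\eta_t\,\Phi(H_t,H_{t-1},\dots).\tag{2}$$

The rule is *memoryless* if it depends only on $H_t$.

**Assumption 3.1.** There are $C>0$ and $\rho\in(0,1)$ with the following property. For each $w\ge0$ there are a measurable function $\Phi_w$ of the latest $w$ inputs, with $\Phi_0=0$, and numbers $a_{w,j}\ge0$ such that, on all bounded histories,

$$\|\Phi-\Phi_w\|\le\sum_{j\ge0}a_{w,j}\big(1+\|G_{t-j}\|\big),\qquad\sum_{j\ge0}a_{w,j}\le C\rho^w.$$

For a memoryless rule, this is the growth bound $\|\Phi\|\le C(1+\|G_t\|)$. It holds for (1) with bounded step sizes, and for GEM, A-GEM, NCCL, MGDA, PCGrad and CAGrad. It still holds when such a rule is followed by momentum with a fixed coefficient, or by Adam with fixed $\beta_1^2<\beta_2$, positive damping and no bias correction. In these cases $\Phi_w$ is obtained by truncating the moving averages. We impose Assumption 3.1 throughout.

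**Definition 3.2.** A rule is *catastrophic* if, for all $L>0$ and $\delta\in(0,1)$, there are a problem, a point $x^0$ and a constant $\gamma>0$ such that the following holds. For every deterministic schedule $\eta_t\in(0,1]$, with probability at least $1-\delta$,

$$f_{k,i}(x^t)\ge\gamma\sum_{j<t}\eta_j\quad\text{and}\quad\omega(x^t)\ge\gamma\qquad\text{for all }k,i,t.\tag{3}$$

A single problem thus defeats constant schedules, decaying schedules, and the schedule $\eta_t=1/\sqrt T$ for every horizon $T$.

## 4 Continual Learning with General Update Rules

We first give a criterion for divergence and then determine what its absence implies. All proofs are in Appendix A.

### 4.1 Drift and Ratchets

A *state* is a tuple $P=(P_1,\dots,P_K)$ of finitely supported distributions on $\mathbb R^d$. It describes the per-example gradients at one point. Let $m_k(P)$ be the mean of $P_k$, let $m=(m_1,\dots,m_K)$, and put $|P|=\sum_k\mathbb E_{u\sim P_k}\|u\|$. Mixtures of states are taken task by task.

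The *drift* $D(P)$ is the expectation of $\Phi$ when all gradients in its input are independent and those of task $k$ have law $P_k$. Assumption 3.1 with $w=\lfloor N/b\rfloor$ gives, for new constants $C$ and $\rho<1$,

$$\|D(P)-D_N(P)\|\le C\rho^N(1+|P|)\qquad(N\ge0).\tag{4}$$

Here $D_0=0$, and $D_N(P)$ is the expectation of a function of $N$ independent draws from each $P_k$ that has at most linear growth. We call any map $D$ with this property *regular*. On a fixed finite support, $D_N$ is a polynomial in the probabilities. Hence $D$ is continuous there, even if $\Phi$ is discontinuous.

Let $e$ be a unit vector. A path of states $P(s)$ is *layered along $e$* if it is continuous, 1-periodic and supported in one finite set, and the image of each $P_k(s)$ under projection onto $e^\perp$ is independent of $s$. We abbreviate its means and drift by $m_k(s)$ and $D(s)$.

**Definition 4.1.** A path layered along $e$ is a *ratchet* if there is a unit vector $q$ such that, for all $k$ and $s$,

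$$V(s):=-\langle e,D(s)\rangle>0,\qquad\langle q,m_k(s)\rangle>0,\qquad\int_0^1r_k>0,$$

where $r_k(s)=-\langle m_k(s),D(s)\rangle/V(s)$.

Here $V$ is the speed at which the learner crosses the layers, and $r_k$ is the increase of loss $k$ per unit distance along $e$. A single state with $\langle m_k,D\rangle<0$ for all $k$ is a constant ratchet, with $e=q=-D/\|D\|$.

**Lemma 4.2.** A rule whose drift has a ratchet is catastrophic. Moreover, put

$$\mu=\min_{k,s}\langle q,m_k(s)\rangle,\qquad\tau^2=\max_{k,s}\mathbb E_{P_k(s)}\|u\|^2.$$

The problem can be chosen with $\sigma^2\le2\tau^2$, with $\omega(x^t)\ge\mu/2$ on the event (3), and with all per-example gradients in the convex hull of the origin and the support of the ratchet.

### 4.2 Theoretical Rigidity Analysis

The first step concerns rare examples.

**Lemma 4.3.** Let $D$ be regular and have no ratchet. For every state $P$ there are $d\times d$ matrices $A_k(P)$ such that

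$$D(P^j)-\sum_kA_k(P)\,m_k(P^j)\longrightarrow0\tag{5}$$

whenever $P^j\to P$ in total variation and $|P^j|$ is bounded. In particular, $D(P)=\sum_kA_k(P)m_k(P)$. Each $A_k$ is real-analytic along every closed segment of states.

The means $m_k(P^j)$ in (5) can converge to any prescribed vectors. We isolate this freedom in a definition, because we use it in two settings. Let $\mathcal S$ be either the set of all states, or the set of *centered* states (those with $m=0$) supported in an open ball about the origin. In the second setting, all paths and ratchets are required to be supported in that ball.

**Definition 4.4.** Matrices $A_k(P)$, $P\in\mathcal S$, form a *linear response* if they are analytic along closed segments of $\mathcal S$ and have the following property. Let $P(s)\in\mathcal S$ be layered along $e$. Let $p_k(s)\in\mathbb R^d$ be continuous and 1-periodic, with constant projections onto $e^\perp$. Then the curve

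$$s\mapsto\Big(p(s),\ \sum_kA_k(P(s))\,p_k(s)\Big)$$

is a uniform limit of positive multiples of curves $(m(P'(s)),D(P'(s)))$ with $P'$ layered along $e$.

**Lemma 4.5.** Suppose that $D$ has no ratchet and has a linear response on $\mathcal S$. Put $M=\sum_kA_k$. There is a single $c\in\Delta_K$ such that, for all $P\in\mathcal S$ and $p\in\mathbb R^d$,

$$A_k(P)=c_kM(P),\qquad\langle p,M(P)p\rangle\ge0.$$

These lemmas give the main result.

**Theorem 4.6.** Every rule satisfying Assumption 3.1 has at least one of the following properties.

- **(A)** There is a fixed $c\in\Delta_K$ such that, for every state,
$$D(P)=M(P)\sum_kc_k\,m_k(P),$$
where $M(P)+M(P)^\top\succeq0$, and (5) holds with $A_k=c_kM$.
- **(B)** The rule is catastrophic.

A memoryless rule has exactly one of them.

Property (A) allows the data to influence a preconditioner shared by all tasks. It does not allow the data to influence the balance between tasks. For rules based on mini-batch averages, it determines the form of the update itself.

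**Corollary 4.7.** Let $\Phi=\varphi(u_1,\dots,u_K)$, where $u_k$ is the current mini-batch gradient of task $k$. The rule is not catastrophic if and only if, for some $c\in\Delta_K$,

$$\varphi(u)=M(u)\sum_kc_ku_k,\qquad M(u)\text{ depends only on those }u_k\text{ with }c_k=0,\tag{6}$$

and $M(u)+M(u)^\top\succeq0$ for all $u$. If every task has positive weight, then $\varphi$ is linear.

**Remark 4.8.** Theorem 4.6 also covers two common modifications.

1. Suppose $\Phi=\sum_k\lambda_ku_k$, where the bounded weights $\lambda_k\ge0$ are computed from an independent mini-batch or from finitely many earlier steps. If the rule is not catastrophic, (5) gives $A_k(P)=(\mathbb E_P\lambda_k)I$. The expected weights must then be proportional to one fixed vector for all $P$. Decorrelating adaptive weights from the gradients is therefore not enough.
2. If $\Phi$ is bounded and not catastrophic, (5) forces $A_k=0$. Every bounded rule with nonzero drift is therefore catastrophic. This includes rules that end with clipping, normalization or Adam as in Section 3.

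## 5 Adaptive Step Sizes for Continual Learning

We now return to (1) and write $\varphi(u,v)=\alpha(u,v)u+\beta(u,v)v$. The proofs are in Appendix B.

### 5.1 A-GEM and NCCL

**Corollary 5.1.** Let $\alpha,\beta\ge0$, and let $\varphi$ have at most linear growth. For every batch size, the rule is catastrophic unless it has one of the forms

$$\varphi=\alpha_0u+\beta_0v,\qquad\varphi=a(v)\,u,\qquad\varphi=a(u)\,v,\tag{7}$$

with constants $\alpha_0,\beta_0\ge0$ or a function $a\ge0$. Rules of these forms are not catastrophic.

The last two forms train only one task. The first, if nonzero, is SGD on $\alpha_0f+\beta_0g$, and it attains $\min_{t<T}\mathbb E\,\omega(x^t)^2=O(1/\sqrt T)$ [Ghadimi and Lan, 2013].

Put $\Lambda=\langle u,v\rangle$. A-GEM uses $\varphi=v$ when $\Lambda\ge0$ and $\varphi=v-\Lambda u/\|u\|^2$ otherwise. NCCL, with base learning rate $\eta$ and a small constant $\delta_0$, uses

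$$\varphi=\begin{cases}u+v-\Lambda u/\|u\|^2,&\Lambda\le0,\\[2pt] u+\min\Big(1-\delta_0,\ \dfrac{(1-\eta L)\Lambda}{\eta L\|v\|^2}\Big)v,&\Lambda>0,\end{cases}$$

where $\eta L<1$ and the projection term is zero at $u=0$. Neither rule has a form in (7), so both are catastrophic. The same holds for the two-task versions of GEM, MGDA and PCGrad.

### 5.2 Rules Tuned to the Problem Constants

The problems in Theorem 4.6 may contain large gradients, chosen after the rule. For two tasks this freedom is unnecessary.

**Theorem 5.2.** Fix $R>0$ and $b\ge1$. Let $\alpha,\beta\ge0$ be defined for $\|u\|,\|v\|<R$ and be unchanged under $(u,v)\mapsto(-u,-v)$. Suppose that $\varphi$ is bounded and has none of the forms (7) on this domain. Then the rule is catastrophic on problems whose per-example gradients all have norm less than $R$.

The symmetry condition holds for all step sizes built from $\|u\|$, $\|v\|$ and $\Lambda$. The rule may depend on $R$, $L$ and $b$ in any way.

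### 5.3 Larger Mini-batches

**Theorem 5.3.** Let $\varphi(u_1,\dots,u_K)$ have at most linear growth and be positively homogeneous of some degree. Suppose it is not of the form (6). There is $\kappa=\kappa(\varphi)>0$ with the following property. For every $b\ge1$ and $\sigma>0$, the rule is catastrophic on problems of variance at most $\sigma^2$, and on the event (3),

$$\omega(x^t)\ge\frac{\kappa\sigma}{\sqrt b}\qquad\text{for all }t.$$

This order is sharp. With a constant learning rate $\eta\le1/L$, mini-batch MGDA satisfies, on every problem,

$$\frac1T\sum_{t<T}\mathbb E\,\omega(x^t)^2\le\frac{8f_1(x^0)}{\eta T}+\frac{10K\sigma^2}{b}.$$

A-GEM, MGDA and PCGrad therefore need $b=\Omega(\sigma^2/\epsilon)$ to guarantee $\omega^2\le\epsilon$, regardless of the schedule and the number of steps. Experience replay needs only $b=1$.

## 6 An Explicit Example

For particular rules, simpler instances than those of Lemma 4.2 suffice. The following one is similar in spirit to the examples of Zhou et al. [2022]. It has $d=b=1$, and only the task averages are nonnegative. Let

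$$f_i(x)=\tfrac13\sqrt{1+x^2}+z_ix,\qquad g_i=9f_i,\qquad z=\big(\tfrac83,-\tfrac43,-\tfrac43\big).$$

Both tasks are convex and have the same minimizer. The sampled gradients are both positive with probability $1/9$ and both negative with probability $4/9$. Since $|f'|<1/3$,

$$\mathbb E\big[v\,\mathbf 1\{\Lambda>0\}\big]=5f'(x)-\tfrac83<-1.$$

This is the drift of A-GEM. For $\eta L\le1/10$, NCCL uses $u+(1-\delta_0)v\,\mathbf 1\{\Lambda>0\}$, so its drift is below $\delta_0-2/3$. The increments are bounded. With a constant learning rate and $\delta_0<2/3$, both methods therefore send $x^t$, $f$ and $g$ to $+\infty$ almost surely, even from the common minimizer.

## 7 Conclusion

Among gradient-based rules with linear growth and exponentially fading memory, convergence on all smooth nonconvex problems requires a fixed balance between tasks. For two adaptive step sizes, the only rule that trains both tasks and avoids divergence is experience replay.

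These are worst-case statements. They do not cover rules that read loss values or example identities, or whose averaging time grows with the horizon. A guarantee for adaptive task weights must rely on some such departure from our setting, or on a restricted class of problems.

## References

- A. Chaudhry, M. Ranzato, M. Rohrbach, M. Elhoseiny. Efficient lifelong learning with A-GEM. ICLR, 2019a.
- A. Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019b.
- L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: optimization, generalization and conflict-avoidance. NeurIPS, 2023.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Mathématique, 2012.
- H. Fernando et al. Mitigating gradient bias in multi-objective learning: a provably convergent approach. ICLR, 2023.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
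- F. Hampel. The influence curve and its role in robust estimation. JASA, 1974.
- S. Han, Y. Kim, T. Cho, J. Lee. On the convergence of continual learning with adaptive methods. UAI, 2023. arXiv:2404.05555.
- G. Harmer, D. Abbott. Losing strategies can win by Parrondo's paradox. Nature, 1999.
- W. Hoeffding. Some incomplete and boundedly complete families of distributions. Ann. Statist., 1977.
- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge, 1990.
- V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. NeurIPS, 2022.
- A. Letcher. On the impossibility of global convergence in multi-loss optimization. ICLR, 2021.
- B. Liu et al. Conflict-averse gradient descent for multi-task learning. NeurIPS, 2021.
- S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. Ann. Oper. Res., 2021.
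- D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.
- S. Müller. Variational models for microstructure and phase transitions. Lecture Notes in Math. 1713, 1999.
- P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- D. Xin et al. Do current multi-task optimization methods in deep learning even help? NeurIPS, 2022.
- T. Yu et al. Gradient surgery for multi-task learning. NeurIPS, 2020.
- Y. Zhang et al. Adam can converge without any modification on update rules. NeurIPS, 2022.
- S. Zhou et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. NeurIPS, 2022.

## Appendix A Theoretical Analysis

### A.1 Standard Facts and an Additional Lemma

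**Bernstein's theorem** [Trefethen, 2013, Chapter 8]. Suppose that, for every $N$, a function on $[0,1]$ is uniformly within $C\rho^N$ of a polynomial of degree at most $KN$, where $\rho<1$. Then it extends analytically to a neighborhood of $[0,1]$.

**Folding** [Humphreys, 1990, Chapter 4]. For $z\in\mathbb R^n$, sort the multiset $\{z_i+j:i\in[n],\,j\in\mathbb Z\}$. Let $\Pi(z)$ be the block of $n$ consecutive terms whose sum is $\sum_iz_i$. This is the folding onto an alcove of the affine permutation group. The map $\Pi$ is Lipschitz, and its coordinates differ by at most 1. On each component of the complement of the hyperplanes $z_i-z_j\in\mathbb Z$, $i\ne j$, it is a permutation followed by a translation.

**Lemma A.1.** Let $\psi$ be a vector-valued function on an open ball $B$ about the origin. Suppose $\mathbb E\psi(\bar U)=0$ whenever $\bar U$ is the average of $b$ independent draws from a finitely supported, mean-zero distribution on $B$. Then $\psi$ is linear.

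*Proof.* Choose a simplex with $0$ in its interior whose vertices lie in $B$ and have norm at most $\epsilon$. Let $\lambda_u$ be the signed measure on its vertices with mass 1 and barycenter $u$. It is affine in $u$.

Fix $u\in B$ and consider signed measures of mass 1 and mean zero on these vertices together with $0$ and $u$. They form an affine space that contains a measure with all weights positive. The expectation of $\psi(\bar U)$ is a polynomial in the weights. It vanishes on a relatively open subset of this space, and hence on all of it.

Apply this to $\delta_0+t(\delta_u-\lambda_u)$. The constant coefficient gives $\psi(0)=0$. The coefficient of $t$ shows that $\psi(u/b)$ is affine in $u$. After subtracting a linear map, we may assume $\psi=0$ on $B/b$. This settles the case $b=1$.

For $b\ge2$, the coefficient of $t^b$ expresses $\psi(u)$ as a linear combination of values at points of norm at most $(1-1/b)\|u\|+\epsilon$. Since $\epsilon$ is arbitrarily small, vanishing on the open ball of radius $r$ implies vanishing, within $B$, on the open ball of radius $rb/(b-1)$. Iterating covers $B$. ∎

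### A.2 Proofs of the Main Results

**Proof of Lemma 4.2.** Let $U$ be the support of the ratchet and $R=\max_{u\in U}\|u\|$. Each $r_k$ is continuous with positive mean, so there is a smooth periodic $\psi_k$ with $r_k+\psi_k'>0$. Hence, for some $\gamma\in(0,\mu/2]$ and all $k,s$,

$$-\big\langle m_k(s)+\psi_k'(s)e,\ D(s)\big\rangle=V(s)\big(r_k(s)+\psi_k'(s)\big)\ge3\gamma.\tag{8}$$

We will choose a large window $w$, then a small tolerance $\zeta$, and then a large scale $W$.

*Step 1: examples with prescribed gradients.* Order $U$ so that points with the same projection onto $e^\perp$ are consecutive. At each point $s$ of a fine periodic grid, split $[0,1)$ into consecutive half-open intervals of lengths $P_k(s)(u)$. Assign to example $i\in[n]$ the point $u$ whose interval contains $(i-1)/n$.

Because the path is layered, the projection of the assigned point onto $e^\perp$ never changes. If the grid is fine and $n$ is large, only a small fraction of examples change their point between neighboring grid values. Interpolate these examples smoothly along $e$.

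We obtain smooth periodic vectors $u_{k,i}(s)\in\operatorname{conv}U$ whose empirical law is within $\zeta$ of $P_k(s)$ in total variation, for every $s$. Only their $e$-components vary. Thus $x\mapsto u_{k,i}(\langle e,x\rangle)$ is the gradient of a function $\ell_{k,i}$ with bounded Hessian.

*Step 2: keeping every example close to its task loss.* Let $N>n^2/\zeta$ be prime. Let $\tilde\Pi$ be the convolution of $\Pi$ with an even smooth probability density supported in an $\ell_\infty$ ball of radius less than $1/(4N)$. Then $\tilde\Pi$ preserves the coordinate sum, its coordinates differ by at most 1, and its second derivatives are bounded. Its Jacobian is doubly stochastic. The Jacobian is a permutation matrix wherever every $z_i-z_j$, $i\neq j$, is at distance at least $1/(2N)$ from $\mathbb Z$.

Replace the $n$ examples of task $k$ by the $nN$ coordinates of the maps

$$x\mapsto W\,\tilde\Pi\Big(\big(\ell_{k,i}(x/W)+i\nu/N\big)_{i\in[n]}\Big),\qquad\nu=0,\dots,N-1.$$

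For $i\ne j$, the numbers $(i-j)\nu/N$ run through all multiples of $1/N$ modulo 1. At any $x$, each pair $(i,j)$ therefore violates the distance condition for at most one $\nu$. So for all but at most $n^2$ values of $\nu$, the gradients are only permuted. The new examples have three properties.

- At every $x$, their gradient law is supported in $\operatorname{conv}U$ and is within $2\zeta$ of $P_k(\langle e,x\rangle/W)$. By Jensen's inequality, its second moment is at most $\tau^2+\zeta R^2$.
- Each example differs from the task average $F_k$ by a bounded function.
- Their Hessians have norm at most $C(\zeta)/W$.

*Step 3: the dynamics.* Run (2) on these examples from $x^0=0$, and let $\Phi^t$ be the direction used at step $t$. By Assumption 3.1, $\|\Phi\|\le C_1$ and $\|\Phi-\Phi_w\|\le C_1\rho^w$ on all histories with gradients of norm at most $R$. Define

$$\Psi_k(x)=F_k(x)+W\psi_k\big(\langle e,x\rangle/W\big),\qquad X_t=\frac{\Psi_k(x^{t+1})-\Psi_k(x^t)}{\eta_t}.$$

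Then $X_t=-\langle\nabla\Psi_k(x^t),\Phi^t\rangle+O_\zeta(1/W)$.

Let $\mathcal F_j$ be the history before step $j$. Fix $t\ge w-1$, condition on $\mathcal F_{t-w+1}$, and put $s=\langle e,x^{t-w+1}\rangle/W$. During the next $w$ steps, $\langle e,x\rangle/W$ moves by at most $wC_1/W$. For large $W$, every gradient drawn from task $k$ in these steps has conditional law within $3\zeta$ of $P_k(s)$.

The joint law of these $w$ inputs is thus within $3Kbw\zeta$ of their law under independent draws from $P(s)$. Comparing $\Phi$ with $\Phi_w$ under both laws gives

$$\big\|\mathbb E[\Phi^t\mid\mathcal F_{t-w+1}]-D(s)\big\|\le C_2(\rho^w+w\zeta).$$

For large $W$ we also have $\|\nabla\Psi_k(x^t)-m_k(s)-\psi_k'(s)e\|\le C_2\zeta$. The constant $C_2$ is independent of $w$, $\zeta$ and $W$. By (8), choosing these three parameters in order yields

$$\mathbb E[X_t\mid\mathcal F_{t-w+1}]\ge2\gamma.$$

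The variable $X_t$ is $\mathcal F_{t+1}$-measurable and is bounded in absolute value by some $C_3$. Put $\lambda=2\gamma/C_3^2$. By Hoeffding's lemma and $\eta_t\le1$,

$$\mathbb E\big[\exp\big(-\lambda\eta_t(X_t-\gamma)\big)\,\big|\,\mathcal F_{t-w+1}\big]\le\exp\big(-\lambda\eta_t\gamma+\lambda^2\eta_t^2C_3^2/2\big)\le1.$$

Along each residue class of $t$ modulo $w$, the products of these exponentials form a nonnegative supermartingale. Apply Ville's maximal inequality to all $Kw$ of them. With probability at least $1-\delta$,

$$\Psi_k(x^t)\ge\gamma\sum_{j<t}\eta_j-B_0\qquad\text{for all }k,t,$$

where $B_0$ does not depend on the schedule. Every example $\ell$ of task $k$ differs from $\Psi_k$ by a bounded function. Hence, for a suitable constant $B$, we have $\ell(x^t)+B\ge W+\gamma\sum_{j<t}\eta_j$ on this event.

*Step 4: nonnegativity.* Take a smooth $\chi\ge0$ with $0\le\chi'\le1$, bounded $\chi''$, and $\chi(z)=z$ for $z\ge1$. Replace each example $\ell$ by $W\chi((\ell+B)/W)$. The new losses are nonnegative, and their gradients lie in $\operatorname{conv}(U\cup\{0\})$. Their Hessians are $O_\zeta(1/W)$ independently of $B$, so they are $L$-smooth for large $W$.

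On the event of Step 3 the run is unchanged. For small $\zeta$ we have $\sigma^2\le2\tau^2$, and along this run

$$\omega(x^t)\ge\min_k\langle q,\nabla F_k(x^t)\rangle\ge\mu/2.\qquad∎$$

**Proof of Lemma 4.3.** For a tuple $\nu$ of finitely supported nonnegative measures of mass at most 1, put

$$(P\oplus\nu)_k=\big(1-\nu_k(\mathbb R^d)\big)P_k+\nu_k.$$

Call a sequence $\nu^j$ *rare* if its masses tend to zero and its first absolute moments are bounded. Since $P$ has finite support, every sequence $P^j$ in the statement equals $P\oplus\nu^j$ for a rare sequence.

Expand the product measure in $D_N(P\oplus\nu^j)$. By linear growth, a term with at least two factors from $\nu^j$ is bounded by a constant times the mass of $\nu^j$, so it tends to zero. Hence

$$D_N(P\oplus\nu^j)=D_N(P)+\mathcal L_N(\nu^j)+o(1),\tag{9}$$

where $\mathcal L_N$ is linear and $\|\mathcal L_N(\nu)\|\le C_N\sum_k\int(1+\|u\|)\,d\nu_k$. Using (4) and letting $N\to\infty$, we find that any two rare sequences satisfy

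$$D\big(P\oplus(\nu^j+\tilde\nu^j)\big)-D(P\oplus\nu^j)-D(P\oplus\tilde\nu^j)+D(P)\to0.$$

Let $\Gamma$ be the set of limits, over rare sequences, of

$$\big(m(P\oplus\nu^j)-m(P),\ D(P\oplus\nu^j)-D(P)\big).$$

The preceding limit shows that $\Gamma$ is closed under addition. Given $p\in(\mathbb R^d)^K$, take $\nu^j_k=j^{-1}\delta_{jp_k}$ and pass to a subsequence. By (4) and (9), this gives $(p,y)\in\Gamma$ with

$$\|y\|\le C_N'\|p\|+C'\rho^N(1+\|p\|)\qquad\text{for every }N.\tag{10}$$

In particular, these vectors $y$ are locally bounded in $p$ and tend to zero as $p\to0$.

We claim that $(-m(P),y)\in\Gamma$ implies $y=-D(P)$. Suppose instead that $z=D(P)+y\ne0$. Add an element $((-\epsilon z,\dots,-\epsilon z),y_\epsilon)$ of $\Gamma$ that satisfies (10). We obtain states whose means all tend to $-\epsilon z$ and whose drifts tend to $z+y_\epsilon$. For small $\epsilon$, one of these states has $\langle m_k,D\rangle<0$ for every $k$. It is a constant ratchet, which is a contradiction.

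Now let $(p,y)$ and $(p,y')$ belong to $\Gamma$. Adding the same element $(-m(P)-p,y'')$ to each and applying the claim gives $y=y'$. So $\Gamma$ is the graph of an additive, locally bounded map, and such a map is linear. Write it as $p\mapsto\sum_kA_k(P)p_k$. The claim gives $D(P)=\sum_kA_k(P)m_k(P)$. For a sequence $P^j$ as in the statement, the increments of $(m,D)$ are bounded and all their limit points lie in $\Gamma$. This proves (5).

Finally, let $P_s=(1-s)P+sP'$. Put $\nu^j_k=j^{-1}\delta_{jp}$ for one $k$, and let the other components be zero. Then

$$A_k(P_s)p=\lim_j\big[D(P_s\oplus\nu^j)-D(P_s)\big].$$

By (4), the bracket is within $C''\rho^N$ of a polynomial in $s$ of degree at most $KN$, uniformly in $j$ and $s$. For fixed $N$ these polynomials are uniformly bounded on $[0,1]$, so a subsequence converges. The limit $A_k(P_s)p$ therefore has the same approximation property, and Bernstein's theorem applies. ∎

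**Proof of Lemma 4.5.**

*Step 1: a single state.* Fix $P\in\mathcal S$. No tuple $p$ satisfies $\langle p_k,\sum_jA_jp_j\rangle<0$ for all $k$, since Definition 4.4 would then supply a constant ratchet. Taking all $p_k$ equal shows that $M+M^\top\succeq0$.

Let $E$ be the sum of the ranges of the $A_k$, and let $0\ne y\in E$. The nonempty affine set

$$\Big\{\big(\langle p_k,y\rangle\big)_k:\ \sum_jA_jp_j=y\Big\}$$

misses the open negative orthant. By separation, there is $c(y)\in\Delta_K$ such that $\sum_kc_k(y)\langle p_k,y\rangle\ge0$ whenever $\sum_jA_jp_j=y$. This linear functional must vanish on the kernel of $p\mapsto\sum_jA_jp_j$. Hence there is $z\in E$ with

$$A_k^\top z=c_k(y)\,y\qquad\text{for all }k.$$

Summing over $k$ gives $M^\top z=y$. Thus $M^\top E\supseteq E$, and by dimension $M^\top$ is a bijection of $E$. The linear map $A_k^\top(M^\top|_E)^{-1}$ has every nonzero vector of $E$ as an eigenvector, so it is a scalar $c_k$. Both $A_k^\top$ and $M^\top$ vanish on $E^\perp$.

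We conclude that $A_k(P)=c_k(P)M(P)$ for some $c(P)\in\Delta_K$. This is also true when $E=\{0\}$. The vector $c(P)$ is unique when $M(P)\ne0$.

*Step 2: two states with the same projections.* Let $P,P'\in\mathcal S$ have the same projections onto $e^\perp$, and suppose $M(P)^\top e\ne0$. We show that $A_k(P')=c_k(P)M(P')$.

Since $d\ge2$, there is a vector $p$, not parallel to $e$, with $\langle e,M(P)p\rangle<0$. This inequality persists on an initial part of the segment from $P$ to $P'$. If $c$ is constant on that part, analyticity proves the assertion. Otherwise, that part contains a state $P''$ with $c(P'')\ne c(P)$.

Distinct points of $\Delta_K$ have distinct orthogonal hyperplanes. For any $H>0$ we can therefore write

$$H\mathbf 1=\theta+\theta'',\qquad\theta\perp c(P),\quad\theta''\perp c(P'').$$

Move the pair consisting of a state and the vectors $(p_k)$ linearly through

$$\big(P,(p+\theta_ke)_k\big)\to\big(P,(p)_k\big)\to\big(P'',(p)_k\big)\to\big(P'',(p+\theta_k''e)_k\big)$$

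and back. Along this path $\sum_kA_kp_k=Mp$, where $M$ is evaluated at the current state. The speed $V=-\langle e,Mp\rangle$ is thus positive. Also $\langle q,p_k\rangle>0$, where $q$ is the normalized projection of $p$ onto $e^\perp$.

At the first endpoint, $r_k=\theta_k-\langle p,Mp\rangle/V$. At the second, the same formula holds with $\theta''$. The two values sum to $H$ minus a constant independent of $H$ and $k$. Choose $H$ so that this sum is positive.

Now let the path pause equally long at both endpoints, and let it move during a sufficiently small part of the period. Then $\int_0^1r_k>0$ for all $k$. All inequalities of Definition 4.1 hold strictly, so they also hold for a sufficiently close approximating path from Definition 4.4. That path is a ratchet, which is a contradiction.

*Step 3: all states.* If $M\equiv0$, then all $A_k$ vanish and any $c$ works. Otherwise fix $P^*$ with $M(P^*)\ne0$, and choose an orthonormal basis with $M(P^*)^\top e_i\ne0$ for all $i$.

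Given $P\in\mathcal S$, let $P^{(j)}\in\mathcal S$ be obtained by setting the first $j$ coordinates of every support point to zero. Put

$$Q^j_\lambda=(1-\lambda)P^{(j)}+\lambda P^*,\qquad j=0,\dots,d.$$

By analyticity, all vectors $M(Q^j_\lambda)^\top e_i$ are nonzero except for finitely many $\lambda\in[0,1]$. The states $Q^{j-1}_\lambda$ and $Q^j_\lambda$ have the same projections onto $e_j^\perp$. For the remaining $\lambda$, Step 2 therefore gives $c(Q^0_\lambda)=c(Q^d_\lambda)$.

The state $Q^d_\lambda$ does not depend on $P$. Applying the same argument to $P=P^*$ shows that $c(Q^0_\lambda)=c(P^*)$ for all but finitely many $\lambda$. Letting $\lambda\to0$ gives $A_k(P)=c_k(P^*)M(P)$. ∎

**Proof of Theorem 4.6.** Suppose the rule is not catastrophic. By Lemma 4.2 its drift has no ratchet. We check that the matrices of Lemma 4.3 form a linear response on the set of all states.

Let $P(s)$ and $p(s)$ be as in Definition 4.4. The vector $p_k(s)-m_k(P(s))$ stays on a bounded segment parallel to $e$. It is therefore the mean of a continuous periodic family $Q_k(s)$ of distributions on the two endpoints of that segment. Write $aQ$ for the image of $Q$ under dilation by $a$, and put

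$$P^\epsilon(s)=(1-\epsilon)P(s)+\epsilon\cdot\big(\epsilon^{-1}Q(s)\big).$$

This path is layered along $e$. If $\epsilon_j\to0$ and $s_j\to s$, then $P^{\epsilon_j}(s_j)\to P(s)$ in total variation, with bounded first moments and with means tending to $p(s)$. By (5), the drifts tend to $\sum_kA_k(P(s))p_k(s)$. Convergence along all such sequences on the compact period implies uniform convergence. Lemmas 4.3 and 4.5 now give (A).

For the last assertion, suppose a memoryless rule satisfies (A), and put $h=\sum_kc_kf_k$. On any problem, $\Phi$ is bounded and its conditional mean has nonnegative inner product with $\nabla h(x^t)$. Smoothness gives

$$\mathbb Eh(x^{t+1})\le\mathbb Eh(x^t)+C\eta_t^2.$$

For $\eta_t=1/(t+1)$, the expectation $\mathbb Eh(x^t)$ stays bounded. Since $h\ge0$, this contradicts (3). ∎

**Proof of Corollary 4.7.** Suppose the drift has no ratchet, so that (A) holds by the preceding proof. At the state $\delta_u$ consisting of point masses, (A) reads $\varphi(u)=M(\delta_u)\sum_kc_ku_k$.

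Add mass $1/j$ at the point $jp-(b-1)u_k$ to task $k$. A mini-batch that contains this point exactly once has average $jp/b$. Mini-batches that contain it at least twice contribute $O(1/j)$ to the drift. By (5),

$$c_kM(\delta_u)p=\lim_{j\to\infty}\frac bj\,\varphi\big(u_1,\dots,u_{k-1},\,jp/b,\,u_{k+1},\dots,u_K\big).$$

The right side does not involve $u_k$. Hence $M(\delta_u)$ is independent of $u_k$ whenever $c_k>0$, which proves (6).

Conversely, (6) and the independence of the tasks give $D(P)=\mathbb E[M(u)]\sum_kc_km_k(P)$. If $M+M^\top\succeq0$, the argument with $h$ above shows that the rule is not catastrophic. ∎

## Appendix B Proofs for Adaptive Step Sizes

**Proof of Corollary 5.1.** By Corollary 4.7, it suffices to show that (6) implies (7) when $\alpha,\beta\ge0$.

If $c_1,c_2>0$, then $M$ is constant. Taking $u=v$ shows that $Mu$ is a nonnegative multiple of $u$ for every $u$. So $M$ is a nonnegative scalar.

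If $c=(1,0)$, then $\varphi(u,v)=M(v)u$, so $\varphi(u,v)+\varphi(-u,v)=0$. For linearly independent $u$ and $v$, this forces $\beta(u,v)+\beta(-u,v)=0$, and hence $\beta(u,v)=0$. Thus $M(v)u=\alpha(u,v)u$ for every $u\notin\mathbb Rv$, which also holds when $v=0$. Since $d\ge2$, $M(v)$ is a nonnegative scalar. The case $c=(0,1)$ is symmetric. ∎

**Proof of Theorem 5.2.** Let $B$ be the open ball of radius $R$, and extend $\varphi$ by zero outside $B\times B$. By Lemma 4.2, it suffices to derive (7) when no ratchet is supported in $B$.

First, $D(P)=0$ for every centered state on $B$. Otherwise, mix into both tasks a small mass at a point of $B$ in the direction $-D(P)$. By continuity, the result is a constant ratchet.

Let $\bar U$ and $\bar V$ be mini-batch averages from centered distributions $P_1$ and $P_2$. Lemma A.1, applied in each variable, gives matrices with

$$\mathbb E\varphi(u,\bar V)=A_1(P_2)u,\qquad\mathbb E\varphi(\bar U,v)=A_2(P_1)v\qquad(u,v\in B).\tag{11}$$

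These matrices are polynomial along segments of centered states.

Given $P(s)$ and $p(s)$ as in Definition 4.4, take $Q(s)$ as in the proof of Theorem 4.6. Fix $a>0$ so small that the dilation $aQ(s)$ is supported in $B$. The layered path $(1-\epsilon)P(s)+\epsilon\cdot(aQ(s))$ has means $\epsilon a\,p(s)$. Since $D$ is polynomial in the probabilities, (11) shows that its drift is

$$\epsilon a\big(A_1p_1(s)+A_2p_2(s)\big)+O(\epsilon^2),$$

uniformly in $s$. So $A_1,A_2$ form a linear response on the centered states. Lemma 4.5 gives $A_1(P_2)=c_1M(P)$ and $A_2(P_1)=c_2M(P)$.

If $c_2=0$, then (11) and Lemma A.1 show that $\varphi$ is linear in $u$ for each $v$. The case $c_1=0$ is symmetric.

Otherwise $M$ is constant, because it depends only on $P_1$ and also only on $P_2$. By (11) and Lemma A.1, the difference $\varphi(u,v)-M(c_1u+c_2v)$ is linear in each variable separately. It is therefore even under $(u,v)\mapsto(-u,-v)$. By hypothesis it is also odd, so it vanishes.

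In every case (6) holds on $B\times B$, and the proof of Corollary 5.1 gives (7). ∎

**Proof of Theorem 5.3.** For a state $P$, let $S_k$ be the sum of a Poisson(1) number of independent draws from $P_k$, independently over $k$. Define $D^\infty(P)=\mathbb E\varphi(S_1,\dots,S_K)$. Restricting the expectation to the event that all counts are at most $N$ shows that $D^\infty$ is regular.

*Step 1: $D^\infty$ has a ratchet.* Suppose it has none. The derivation of (A) used only regularity and the absence of ratchets. It therefore gives (5) for $D^\infty$, with $A_k=c_kM$.

Let $z_j/j\to p$. Let $\varphi_j(u)$ be $1/j$ times the value of $\varphi$ after $z_j$ is added to $u_k$. Then $\|\varphi_j(u)\|\le C(1+\|u\|)$ uniformly in $j$. Adding mass $1/j$ at $z_j$ to task $k$ and applying (5) gives

$$A_k(P)p=\lim_j\mathbb E\varphi_j(S).\tag{12}$$

Now take $P_l=(1-t_l)\delta_0+t_l\delta_{u_l}$ with $t\in[0,1]^K$. For any $F$ of at most linear growth,

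$$\exp\Big(\sum_lt_l\Big)\,\mathbb EF(S)=\sum_{n\in\mathbb Z_{\ge0}^K}F(n_1u_1,\dots,n_Ku_K)\prod_l\frac{t_l^{n_l}}{n_l!}.\tag{13}$$

The coefficient of $t_1\cdots t_K$ is $F(u)$.

Apply (13) to $F=\varphi_j$. Every subsequence has a further subsequence along which all coefficients converge. By dominated convergence and (12), the limiting series is always $\exp(\sum_lt_l)A_k(P)p$. Hence $\varphi_j(u)$ converges. Its limit $B_k(u)p$ is linear in $p$, has norm at most $C\|p\|$, and is independent of the choice of $z_j$. Shifting $z_j$ by a fixed vector shows that $B_k$ does not depend on $u_k$.

By (12), $A_k(P)=\mathbb EB_k(S)$. Comparing coefficients in (13) gives $B_k=c_kB$, where $B=\sum_lB_l$. So $B$ depends only on the tasks with $c_k=0$. Since the $S_k$ are independent and $\mathbb ES_k=m_k(P)$,

$$\mathbb E\varphi(S)=\mathbb E[B(S)]\sum_kc_k\mathbb ES_k=\mathbb E\Big[B(S)\sum_kc_kS_k\Big].$$

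A last comparison of coefficients gives (6), contrary to the hypothesis.

*Step 2: transfer to batch size $b$.* Let $P(s)$ be a ratchet for $D^\infty$, supported in a ball of radius $R$. Consider the distribution that is zero with probability $1-1/b$ and otherwise equals $b$ times a draw from $P_k(s)$. These distributions form a layered path with the same means as $P(s)$ and with second moments at most $bR^2$.

Their mini-batch average is the sum of a Binomial$(b,1/b)$ number of draws from $P_k(s)$. As $b\to\infty$, the drift therefore converges to $D^\infty(P(s))$ uniformly in $s$. Hence the new path is a ratchet for all $b\ge b_0$, with $\mu/\tau\ge\kappa_0/\sqrt b$ for some $\kappa_0>0$.

For each of the finitely many $b<b_0$, the proof of Corollary 4.7 shows that a ratchet exists. After decreasing $\kappa_0$, the same inequality holds for every $b$.

By homogeneity, dilating a ratchet gives a ratchet. Dilate so that $2\tau^2=\sigma^2$. Lemma 4.2 then gives the lower bound, with $\kappa=\kappa_0/(2\sqrt2)$.

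*Step 3: sharpness.* This is the standard large-batch argument. Let $\varphi$ be the point of least norm in $\operatorname{conv}\{u_1,\dots,u_K\}$, and put $\varepsilon_t=\max_k\|u_k-\nabla f_k(x^t)\|$. Then

$$\langle u_1,\varphi\rangle\ge\|\varphi\|^2,\qquad\omega(x^t)\le\|\varphi\|+\varepsilon_t,\qquad\mathbb E\varepsilon_t^2\le K\sigma^2/b.$$

For $\eta\le1/L$, smoothness gives

$$f_1(x^{t+1})\le f_1(x^t)-\frac\eta2\|\varphi\|^2+\eta\varepsilon_t\|\varphi\|\le f_1(x^t)-\frac\eta4\|\varphi\|^2+\eta\varepsilon_t^2.$$

Sum over $t<T$, use $f_1\ge0$, and apply $\omega(x^t)^2\le2\|\varphi\|^2+2\varepsilon_t^2$. This gives the stated bound. ∎
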